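# Instance-Optimal Locality for Load-Distance Balancing under Delay-Class Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider assigning users to servers in a metric space, where a user's delay is its distance from its server plus a congestion delay, given by an arbitrary unbounded non-decreasing function of the server's load. We ask how far information must travel on a *given* workload. A delay class bounds the two delays separately, and the task is to meet the best feasible class in a prescribed increasing family. One such family gives a 2-approximation of the min-max delay, above an arbitrarily small floor.

We present one distributed algorithm for this task, with polynomial local computation, whose locality is optimal on every workload and around every user. Optimality holds up to an absolute constant factor and an additive term proportional to the permitted distance. It holds against every algorithm for the same task, including one designed for the workload at hand. Locality is measured by how far the output reacts to workload changes that do not worsen the best feasible class.

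Two limits accompany this result. If the competitors are only required to achieve an approximation ratio, then no deterministic constant-ratio algorithm has such a guarantee. Moreover, a ratio below 2 is NP-hard to achieve in the Euclidean plane, even with identical affine congestion functions.

## 1 Introduction

A service that runs on many dispersed servers has to decide where each session goes. A nearby server may be busy, and an idle one may be far away. Bortnikov, Cidon and Keidar [6] formalized this conflict as *load-distance balancing* (`LDB`), in which the largest sum of network delay and congestion delay is to be minimized. They gave a centralized 2-approximation, `BFlow`, and a distributed clustering algorithm, `Ripple`.

The question at the center of [6] is adaptivity. Some workloads can be served with almost no coordination, while others involve the entire network. A good algorithm should communicate only about as far as the present workload demands. Worst-case bounds cannot express this requirement, since the worst case is global. `Ripple` adapts well in simulations, but its analysis does not compare its locality with the locality that is necessary.

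We provide such a comparison. We keep the guarantee behind `BFlow`, namely the best feasible pair of bounds on the two delays, and call such a pair a *class* (Section 3). Suppose that some algorithm always meets the best class, and that on a workload $W$ each of its decisions depends only on the users within distance $R$. This competitor may have unlimited computing power, and may have $W$ built into it. Our algorithm, `Crown`, knows neither the competitor, nor $R$, nor the best class. Nevertheless, on $W$ it communicates to distance $O(R+a)$, and its decisions depend only on users within distance $O(R+a)$. Here $a$ is the network delay that the best class permits, and dependence refers to changes of $W$ that do not worsen the best class. The constants are absolute, and the result holds in every metric space (Section 6).

The key is a combinatorial description of the locality that a workload requires. A *crown* is a set of users that can be served by servers which no other user can reach. Small crowns are known to suffice for local assignment [8]. We prove that they are also necessary: any algorithm that behaves locally around a user yields a small crown containing that user (Section 5).

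When the permitted distance is fixed, a simpler algorithm terminates explicitly within radius $4R+6a$. In particular, exact min-max load balancing of unit jobs on an arbitrary bipartite graph admits an algorithm with instance-optimal locality.

Neither aspect of the guarantee can be improved in the obvious way. Unless P = NP, the factor 2 is the best possible even in the plane, which is the setting of [6] (Section 4). The class guarantee also cannot be replaced with a bare approximation ratio, because instance-optimal locality then becomes impossible (Section 7).

## 2 Related Work

`LDB` was shown to be NP-hard in [6]. Bortnikov, Khuller, Li, Mansour and Naor [7] proved that the factor 2 is optimal for distances that need not satisfy the triangle inequality. For metric distances, the best lower bound we know of is $5/3-\varepsilon$, from the same reduction. Theorem 1 closes this gap, already in the plane.

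The work closest to our algorithm is that of Brandt, Maus, Narayanan, Schager and Uitto [8]. They show that if the minimum degree of a hypergraph exceeds its rank, then every vertex lies in a *Hall subgraph* of logarithmic diameter. They then merge overlapping Hall subgraphs by identifier priority. Their Hall subgraphs are essentially our crowns, and the merging rule of Section 6.1 is theirs. We add the instance-by-instance converse, and an algorithm for the case in which the set of usable user-server pairs depends on the unknown optimum. The term "crown" comes from kernelization [9], and Lemma 1 is a form of the Dulmage–Mendelsohn decomposition [10].

Distributed load balancing on graphs admits constant-factor approximations in polylogarithmically many rounds [1, 2, 4]. These are worst-case guarantees that allow loads to exceed the optimum, which steep congestion functions may not tolerate. Bernstein, Gupta and Wang [4] also face edges whose usability depends on the optimum, and handle them by interpolating between fractional solutions. We keep the class exact and the assignment integral. In return, our general algorithm stabilizes, as in [6], rather than announcing termination.

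Instance optimality was introduced by Fagin, Lotem and Naor [13]. Elkin [12] obtained it for minimum spanning trees within a restricted family of protocols. Haeupler, Wajc and Zuzic [14] showed that it is unattainable for problems such as MST when bandwidth is limited. Instance-dependent locality has also been studied for aggregation [5]. Our measure, the distance over which a change in the input affects the output, follows the line of fault-local mending [15, 3].

## 3 Problem Definition and System Model

### 3.1 Min-Max Delay and Delay Classes

A finite set of servers resides in a metric space with distance $d$. Each server $s$ has a non-decreasing congestion function $\delta_s\ge 0$, which we assume to be unbounded. A *workload* $W$ is a finite set of users, each with an identifier and a position. Any number of users may share a position. We write $W[u,r]$ for the users of $W$ within distance $r$ of $u$.

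An assignment $\lambda$ maps users to servers. The delay of user $u$ is
$$d(u,\lambda(u))+\delta_{\lambda(u)}\big(|\lambda^{-1}(\lambda(u))|\big).$$
The *cost* of $\lambda$ is the largest delay, and $\Delta^*$ denotes the minimum cost.

A *class* is a pair $\kappa=(a,b)$, and $a=a(\kappa)$ is its *reach*. In a *$\kappa$-assignment*, every user has network delay at most $a$ and congestion delay at most $b$. Equivalently, users go to servers within reach, and the load of $s$ is at most its *capacity*, which is the largest $j$ with $\delta_s(j)\le b$, or $0$ if there is none. A workload is *$\kappa$-feasible* if it has a $\kappa$-assignment.

A *ladder* $\mathcal L$ is a set of classes that is totally ordered coordinatewise and has a least element, of reach $a_0>0$. A workload is *valid* if it is feasible for some class of $\mathcal L$. We require every valid $W$ to have a least such class, denoted $\Lambda(W)$. Note that $W'\subseteq W$ implies $\Lambda(W')\le\Lambda(W)$. An *$\mathcal L$-algorithm* returns a $\Lambda(W)$-assignment for every valid $W$. The main examples are as follows.

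1. $\mathcal L=\{(\ell,\ell):\ell\ge a_0\}$. This is the task solved by `BFlow`. An optimal assignment is a $(\Delta^*,\Delta^*)$-assignment, so the resulting cost is at most $2\max(a_0,\Delta^*)$. Restricting $\ell$ to the values $a_0(1+\varepsilon)^j$ loses a further factor $1+\varepsilon$.
2. $\mathcal L=\{(a,b):b\ge0\}$ for a fixed $a$. Here congestion is minimized subject to a bound on the distance.
3. A single class, which represents a fixed service-level agreement.

In these examples, $\Lambda$ is computable in polynomial time by maximum flow. Our statements about computation assume that it is.

### 3.2 Distributed System Model

We use the model of [6]. The servers' positions and congestion functions are common knowledge. Every user is initially known only to a nearest server, its *home*. Servers exchange messages of unrestricted size in synchronous phases. The assignment may be revised during the execution, but both revisions and communication must eventually stop.

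An algorithm designed for one workload could remain silent on it and raise an alarm on all others. Hence, the messages of a single execution do not give a meaningful benchmark. Instead, we measure what the output depends on.

**Definition.** An algorithm $A$ is *$R$-local at user $v$ of $W$* if it gives $v$ the same server in $W$ and in every valid workload $W'$ that satisfies
$$W'[v,R]=W[v,R]\qquad\text{and}\qquad \Lambda(W')\le\Lambda(W).$$
It is *$R$-local on $W$* if this holds for all $v\in W$.

An algorithm in which $v$ decides after inspecting $W[v,R]$ is $R$-local at $v$. The definition also covers stabilizing and centralized algorithms. Changes that worsen the best class are exempt, since they may force the whole network to make room. This exemption only helps a competitor. Algorithms are deterministic unless stated otherwise.

## 4 Centralized Min-Max Delay Assignment

We first show that the ratio obtained from the first ladder cannot be improved efficiently. The proof appears in Appendix A.

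**Theorem 1** *Let all users and servers lie at integer points of the Euclidean plane, and let $\delta_s(j)=j-1$ for all $s$ and $j\ge1$. It is NP-hard to distinguish $\Delta^*\le1$ from $\Delta^*\ge2$.*

We now define the building block of the distributed algorithms. Fix a workload $W$ and a class $\kappa$. A server is *private* to $X\subseteq W$ if all users of $W$ within its reach belong to $X$. The set $X$ is a *$\kappa$-crown* if it has a $\kappa$-assignment that uses only servers private to $X$. For example, a $\kappa$-feasible workload is a $\kappa$-crown of itself.

**Lemma 1** *Every $Z\subseteq W$ contains a $\kappa$-crown that includes all other $\kappa$-crowns inside $Z$. This crown and an assignment for it can be found in polynomial time. For $Z=W[u,r]$, the computation needs only $W[u,r+2a(\kappa)]$.*

**Proof:** Take a maximum partial $\kappa$-assignment $M$ of $Z$ to the servers private to $Z$. Let $F$ consist of the unassigned users, together with all users reachable from them by alternating paths. A server that $M$ uses for $K=Z\setminus F$ is private to $Z$ and out of reach of $F$. Hence it is private to $K$, and $K$ is a crown.

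Let $X\subseteq Z$ be a crown. No outsider can use the servers of its assignment, so we may overwrite any partial assignment with this assignment on $X$. Consequently, every maximum partial assignment covers $X$. Each user of $F$ is missed by some maximum partial assignment, obtained by shifting along an alternating path. Thus $X\subseteq K$.

Finally, a user that shares a reachable server with a member of $Z$ is within $2a(\kappa)$ of that member. □

We fix a tie-breaking rule, so that the assignment in Lemma 1 is a function of $\kappa$, $Z$ and the private servers within reach of $Z$.

## 5 The Locality Required by a Workload

The following theorem extracts a crown from an arbitrary algorithm. The idea is to remove $u$ and saturate the boundary of its neighborhood with extra users. A local algorithm cannot coordinate its responses to these two changes. Therefore, it must be able to serve $u$ even when the boundary takes all the capacity it can.

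**Theorem 2 (crowns are necessary)** *Let $A$ be an $\mathcal L$-algorithm, $W$ a valid workload, $u\in W$ and $R\ge0$. Let $\kappa\in\mathcal L$ have reach $a$ and satisfy*
$$\Lambda(W[u,2R+4a])\le\kappa\le\Lambda(W).$$
*If $A$ is $R$-local at every $x\in W$ with $R<d(u,x)\le R+2a$, then $u$ belongs to a $\kappa$-crown of $W$ contained in $W[u,2R+2a]$.*

**Proof:** Let $V=W[u,2R+4a]$, and let $Y=V\setminus W[u,2R+2a]$ be its outer layer. Starting from $V\setminus\{u\}$, add new users at positions occupied by $Y$, one at a time, for as long as $\kappa$-feasibility can be preserved. The process ends because the total capacity is finite. Call the resulting workload $V^+$, and let $Y^+$ consist of $Y$ and the new users.

Both $V$ and $V^+$ are $\kappa$-feasible. Hence $\lambda=A(V)$ and $\mu=A(V^+)$ are $\kappa$-assignments.

*A saturated set.* Let $T$ be the smallest subset of $V^+$ that contains $Y^+$ and has the following property: if a server is within reach of a user of $T$, then all users that $\mu$ assigns to it are in $T$. Let $N(T)$ be the set of servers within reach of $T$.

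Every server of $N(T)$ is full under $\mu$. Otherwise, an alternating path would lead from some $y\in Y^+$ to a server with spare capacity. Shifting along this path would make room for another user at the position of $y$, contradicting the choice of $V^+$. Therefore,
$$|T|=\text{the total capacity of }N(T).\tag{1}$$
Note that $u\notin T$, since $u\notin V^+$.

*Gluing.* Consider $x\in W$ with $R<d(u,x)\le R+2a$. The ball of radius $R$ around $x$ does not contain $u$, and lies within distance $2R+2a$ of $u$. Hence $V$, $V^+$ and $W$ coincide on this ball. Both $\Lambda(V)$ and $\Lambda(V^+)$ are at most $\kappa\le\Lambda(W)$, so locality gives $\lambda(x)=\mu(x)$.

We may therefore define an assignment $\nu$ of $V^+\cup\{u\}$ that equals $\lambda$ at distances at most $R+2a$ from $u$, and equals $\mu$ at distances greater than $R$. The users within reach of any one server are at most $2a$ apart, so all of them lie in the first range or all of them lie in the second. The server's load under $\nu$ is thus bounded by its load under $\lambda$ or under $\mu$. Hence $\nu$ is a $\kappa$-assignment.

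*The crown.* Let $X=(V^+\cup\{u\})\setminus T$. Then $u\in X$, and $X\subseteq W[u,2R+2a]$ because $Y^+\subseteq T$. By (1), the users of $T$ exhaust $N(T)$ under $\nu$ as well, so $\nu$ assigns $X$ outside $N(T)$.

Let $z\in W$ be within reach of a server $\nu(x)$, where $x\in X$. Then $d(z,x)\le2a$, so $z\in V$. Also $z\notin T$, because $\nu(x)\notin N(T)$. Thus $z\in X$, and $X$ is a $\kappa$-crown of $W$. □

Randomization does not avoid this bound. The proof uses correctness only on $V$ and $V^+$, which do not depend on $A$. Suppose that $A$ uses shared random bits and errs with probability at most $p$ on each valid workload. If the crown does not exist, then with probability at least $1-2p$ the bits are such that $A$ fails to be $R$-local at one of the specified users.

## 6 Crown: an Adaptive Distributed Algorithm

### 6.1 Overview

We begin with ladders whose classes all have the same reach $a$. Each user $u$ finds the least $r=r(u)\ge0$ for which $u$ belongs to a $\kappa$-crown inside $W[u,r]$, where $\kappa=\Lambda(W[u,r+2a])$. Such an $r$ exists, because $W$ is a $\Lambda(W)$-crown. User $u$ takes the crown given by Lemma 1 and *offers* each member its server in that crown. Each user accepts the offer whose sender has the lexicographically smallest pair $(r(u),\mathrm{id}(u))$.

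**Theorem 3 (fixed reach)** *Suppose that all classes of $\mathcal L$ have reach $a$. The above is an $\mathcal L$-algorithm with polynomial local computation, in which each user $v$ can decide irrevocably after inspecting $W[v,2r(v)+2a]$. If some $\mathcal L$-algorithm is $R$-local at all users of $W[v,R+2a]$, then the inspected radius is at most $4R+6a$.*

**Proof:** Every user receives its own offer. Suppose that $v$ and $v'$ accept the same server from different senders $u$ and $u'$, where $u$ has priority. The server is private to the crown of $u$, so $v'$ belongs to this crown and would have preferred its offer. Hence each server is used by a single crown. The class of that crown is at most $\Lambda(W)$, which proves correctness.

The offer accepted by $v$ comes from some $u$ with $d(u,v)\le r(u)\le r(v)$. All such offers are determined by $W[v,2r(v)+2a]$. Theorem 2, applied with $\kappa=\Lambda(W[v,2R+4a])$, gives $r(v)\le2R+2a$.

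Only radii of the form $d(u,x)$ or $d(u,x)-2a$ need to be tested, so the computation is polynomial. □

Thus, for fixed reach, the best locality attainable on $W$ lies between $\frac12\max_v r(v)-a$ and $2\max_v r(v)+2a$. To obtain exact min-max load balancing on a bipartite graph, use its hop metric, $a=1$ and $\delta_s(j)=j$, with any number of jobs at each job vertex.

As an illustration, place servers of capacity one at the integers of a long segment, with reach one. Put a user at every position that is not divisible by $m$. Each maximal run of users is a crown. A shorter run with other users on both sides has fewer private servers than members. The optimal locality is therefore $\Theta(m)$ for large $m$, regardless of the length of the segment.

General ladders raise two difficulties. First, a server that is private at a small reach may be claimed by a congested area that needs a larger one. We therefore let higher classes override lower ones. Second, a large crown of a high class may sweep through an area that needed no help, making that area's assignment depend on remote events. To prevent this, a crown makes offers only to members that have no smaller crown of their own. The members bordering them are handled recursively, through their own smaller crowns.

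### 6.2 Detailed Description

All radii in this section are powers of two, possibly with negative exponents. Let $\rho_\kappa(x)$ be the least such $r\ge a(\kappa)$ for which $x$ belongs to a $\kappa$-crown inside $W[x,r]$, or $\infty$ if there is none. By Lemma 1, whether $\rho_\kappa(x)\le r$ is determined by $W[x,3r]$.

The home of each user $y$ executes `Start`$(y)$. The calls to `Serve` are local computations, and repeated calls with the same arguments are skipped.

```
Start(y):
 1: t ← the least power of two that is at least a₀
 2: loop
 3:    collect W[y,4t];  κ ← Λ(W[y,4t])
 4:    if ρ_κ(y) ≤ t then Serve(y,κ); stop
 5:    t ← 2t

Serve(x,κ):
 6: r ← ρ_κ(x)
 7: (K,π) ← the largest κ-crown in W[x,r], with its assignment
 8: Slow ← { v ∈ K : ρ_κ(v) ≥ r }
 9: for all v ∈ Slow do offer π(v) to v, with tag (κ,r,x)
10: for all v ∈ K \ Slow within distance 2a(κ) of Slow do Serve(v,κ)
```

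Tags are ranked by higher class first, then by smaller radius, and then by smaller identifier. Each user holds the best-ranked offer it has received. The last value of $t$ is the *search radius* of $y$.

The following theorem is our main result. It is proved in Appendix B.

**Theorem 4 (correctness and instance optimality)** *Let $\mathcal L$ be any ladder, $W$ a valid workload, and $a=a(\Lambda(W))$. Let $A$ be any $\mathcal L$-algorithm.*

1. *`Crown` stabilizes on a $\Lambda(W)$-assignment, using polynomial local computation. A search with radius $t$ takes $O(1+\log(t/a_0))$ phases, and its messages travel to distance at most $10t$.*
2. *The search radius of $y$ is at most $t$ whenever $t$ is a power of two, $A$ is $R$-local at all users of $W[y,t/2]$, and $t\ge2R+4a(\Lambda(W[y,4t]))$.*
3. *If $A$ is $R$-local at all users of $W[v,12R+24a]$, then the search radius of $v$ is less than $4R+8a$, and `Crown` is $(24R+48a)$-local at $v$.*

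In particular, if any $\mathcal L$-algorithm is $R$-local on $W$, then `Crown` is $O(R+a)$-local on $W$. It also communicates to distance $O(R+a)$, and finishes in $O(1+\log((R+a)/a_0))$ phases. Part 2 involves only the class of the user's own neighborhood, so remote congestion does not lengthen the search.

## 7 The Limits of Adaptivity

Theorem 4 compares `Crown` with algorithms that meet the same class. One may ask for a comparison with all algorithms that achieve a given approximation ratio. We show that this is impossible, even if any constant ratio and any loss in locality are tolerated. In this section, locality refers to the ladder $\{(\ell,\ell):\ell\ge1\}$.

**Theorem 5** *For all $\alpha>1$ and $\beta\ge1$, and every function $f:[0,\infty)\to[0,\infty)$, there is a network of identical servers in the plane with the following property. For every $\beta$-approximation $A'$ for `LDB`, there are a $(1,1)$-feasible workload $W$, a number $R$, and an $\alpha$-approximation that is $R$-local on $W$, such that $A'$ is not $f(R)$-local on $W$.*

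**Proof:** We may assume that $\alpha\le2$. Let $\delta_s(j)=(\beta+1)(j-1)$ for $j\ge1$. An assignment of cost at most $\beta$ then puts at most one user on each server. A workload is $(1,1)$-feasible exactly when $\Delta^*\le1$.

The network is a comb, with even parameters $L$ and $M$ to be chosen below. Its *spine* has servers at $(i,0)$ for $0\le i<8M$. For $0\le q<M$, each of the abscissas $x=8q+2$ and $x=8q+5$ carries a *tooth*, with servers at $(x,\alpha j)$ for $1\le j\le L$. The last server of a tooth is its *tip*. We use three workloads, which share user identities wherever possible.

- $W_0$ has one user at each tooth server.
- $W_1$ has one user at each server other than the tips.
- $W_2$ is $W_1$ with an extra user at the left end of the spine, and without the user at its right end.

All three are $(1,1)$-feasible.

*Competitor for $W_0$.* Each user of $W_0$ has only one server within distance 1. Hence, any optimal algorithm is $0$-local on $W_0$.

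*Competitor for $W_1$.* On a workload with $\Delta^*>1$, return an optimal assignment. Otherwise, compute an optimal assignment $\psi$. Cut the plane into $M$ vertical strips along the lines $x=8q-\frac12$, for $0<q<M$. Call a strip *clean* if it has the same users as in $W_1$. Users in clean strips take the servers at their own positions, and all other users follow $\psi$.

A conflict can arise only at the first or last spine server of a clean strip. Resolve it by evicting the resident user and shifting users along the spine to the nearer tooth, and then up this tooth to its vacant tip. The two possible shifts in a strip are disjoint, and each step has length at most $\alpha$.

If an eviction occurs, then $\psi$ also moves the evicted user to another server, so $\Delta^*=1$. Without evictions, the cost is at most $\Delta^*$. The algorithm is therefore an $\alpha$-approximation.

A user of $W_1$ stays in place whenever its own strip and the adjacent ones are clean. Every user of a $(1,1)$-feasible workload is within distance 1 of a server. Hence this algorithm is $(2L+20)$-local on $W_1$.

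*The contradiction.* Suppose that $A'$ is $f(0)$-local on $W_0$ and $f(2L+20)$-local on $W_1$. Let $h$ be the horizontal line at height $\alpha(L+1)/2$, and let $g$ be the vertical line $x=4M-\frac12$. Choose $L$ so that all points within $\beta$ of $h$ are farther than $f(0)$ from the spine and the tips. Then choose $M$ so that all points within $\beta$ of $g$ are farther than $f(2L+20)$ from the ends of the spine.

With these choices, $A'$ assigns the users within $\beta$ of $h$ identically in all three workloads. It assigns the users within $\beta$ of $g$ identically in $W_1$ and $W_2$.

Divide the plane into the part above $h$ and the two quadrants below $h$ on either side of $g$. The *outflow* of a region is the number of its users assigned outside it, minus the number of outside users assigned into it. The outflow is determined by the users within $\beta$ of the region's boundary. It is at least the region's number of users minus its number of servers.

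The upper region has non-negative outflow in $W_0$, and therefore also in $W_1$. Both quadrants have non-negative outflow in $W_1$. The three outflows sum to zero, so all of them are zero in $W_1$. The left quadrant consequently has zero outflow in $W_2$. However, in $W_2$ it has more users than servers, a contradiction. □

## 8 Conclusion

When the goal is to meet the best feasible delay class, crowns determine the locality that a workload requires. A single algorithm attains this locality on all workloads, up to a constant factor and an additive multiple of the reach. It achieves the approximation factor 2, above an arbitrarily small floor, and this factor is optimal for polynomial-time algorithms in the plane unless P = NP. No analogous locality guarantee exists against competitors that promise only an approximation ratio.

Our bounds concern communication distance. We make no optimality claim about message sizes or the number of servers contacted. We also leave open whether instance-optimal locality is attainable for an exact bound on the *sum* of the two delays, given unlimited local computation.

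## A Hardness of Load-Distance Balancing in the Plane

We reduce from three-dimensional matching. An instance consists of disjoint sets $X,Y,Z$ of size $q$ and a family of triples from $X\times Y\times Z$. The question is whether some $q$ triples cover all the elements. The problem is NP-complete even when the element-triple incidence graph is planar and each element occurs in two or three triples [11].

A planar graph of maximum degree at most four can be drawn, in polynomial time and area, with vertices at integer points and edges as internally disjoint grid paths [16].

**Proof of Theorem 1:** Draw the incidence graph in this way, and scale the drawing by 10. On each edge, number the integer points $0,1,\dots,n$, starting from the triple. The length $n$ depends on the edge and is a multiple of 10. Place users and servers as follows.

- At each triple $t$, put two users.
- On the edge from $t$ to its $X$-element, put two servers at point 1. At point 2, put a server $s_t$ and two users. Put one user at each of $3,5,\dots,n-1$, and one server at each of $4,6,\dots,n-2$.
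- On the other two edges of $t$, put one server at each of $1,3,\dots,n-1$, and one user at each of $2,4,\dots,n-2$.
- At an element of degree $g$, put $g-1$ servers if it is in $X$, and $g-1$ users otherwise.

Two integer points of the drawing at distance 1 are consecutive on an edge. Two points at distance $\sqrt2$ are both adjacent to a common vertex or bend. The points adjacent to a given vertex or bend hold only users or only servers. Hence, a user and a server at distance less than 2 either share a point or occupy consecutive points of an edge.

*A matching gives cost at most 1.* For a triple $t$ in the matching, send its two users to point 1 of its $Y$-edge and its $Z$-edge, one to each. Move every other user on these two edges one step away from $t$. On its $X$-edge, move all users at points $2,3,5,\dots,n-1$ one step toward $t$.

For a triple $t$ outside the matching, send its two users to the two servers at point 1 of its $X$-edge. Leave the users at point 2 on $s_t$, and move the remaining users of this edge one step away from $t$. On its other two edges, move the users at $2,4,\dots,n-2$ one step toward $t$.

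An element of degree $g$ lies in exactly $g-1$ triples outside the matching. An $X$-element therefore receives one user per server. The users at a $Y$- or $Z$-element take the $g-1$ free servers adjacent to it. Every server now has either at most one user, at distance 1, or two users at distance 0. The cost is at most 1.

*Cost below 2 gives a matching.* In such an assignment, no server has three or more users. A server with two users must share their position, so it is some $s_t$ serving the two users at point 2. Every other server has at most one user.

Call $t$ *selected* if $s_t$ serves the user at point 3. Consider $x\in X$ and the points numbered 3 or higher on its edges, including $x$ itself. These points hold one more user than servers. Hence some triple containing $x$ is selected.

If $t$ is selected, then the two users at point 2 must take both servers at point 1 of the $X$-edge. The two users at $t$ must then take the first servers of the other two edges. This forces every user on those edges one step away from $t$, so their last servers are occupied.

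An element of $Y\cup Z$ of degree $g$ needs $g-1$ of its $g$ adjacent servers for its own users. It therefore lies in at most one selected triple. The selected triples cover $X$ and are disjoint on $Y$ and on $Z$. Hence there are exactly $q$ of them, and they form a matching. □

## B Correctness and Performance Analysis of Crown

A *chain* of `Start`$(x_0)$ is a sequence of nested calls `Serve`$(x_0,\kappa),\dots,$`Serve`$(x_m,\kappa)$. Write $r_i=\rho_\kappa(x_i)$, and let $t$ be the search radius of $x_0$. Lines 4, 8 and 10 give
$$r_0\le t,\qquad r_{i+1}\le r_i/2,\qquad d(x_i,x_{i+1})\le r_i.\tag{2}$$

**Lemma 2** *Every search stops. If `Start`$(y)$ has search radius $t$, then its offers are determined by $W[y,4t]$, and it satisfies the bounds on computation, phases and distance in Theorem 4(1).*

**Proof:** Once $t\ge a(\Lambda(W))$ and $W[y,t]=W$, the test in Line 4 succeeds, because $W$ is a $\Lambda(W)$-crown.

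A call with center $x$ and radius $r$ needs $W[x,3r]$ for Lines 6–7. Line 8 tests whether $\rho_\kappa(v)\le r/2$ for users $v\in W[x,r]$, which needs only $W[x,5r/2]$. By (2), $d(x_0,x_i)\le2r_0-2r_i$. Hence all calls of the search read only $W[y,3t]$. There is at most one call per user, and each is polynomial by Lemma 1.

Let $D$ be the distance from $y$ to its home. At the last iteration, $D\le a(\kappa)\le t$. In an iteration with radius $t'\le t$, a user of $W[y,4t']$ is within $4t'+D$ of the home of $y$. It is therefore also within this distance of its own home. It suffices to query the servers within $8t'+2D\le10t$ of the home of $y$. The offers are sent to the same servers. Each doubling takes a constant number of phases. □

**Lemma 3** *The final assignment is a $\Lambda(W)$-assignment.*

**Proof:** A user belongs to `Slow` in every call centered at it, so every user receives an offer. Every class in use is the class of a subset of $W$, and is thus at most $\Lambda(W)$. It remains to show that all users of a server accepted offers with the same tag.

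Suppose that $v$ and $v'$ accept server $s$ with tags $(\kappa,r,x)$ and $(\kappa',r',x')$, where the first is ranked strictly better. Then $\kappa'\le\kappa$, so $d(v',s)\le a(\kappa)$. The server $s$ is private to the crown $K$ of `Serve`$(x,\kappa)$. Hence $v'\in K$, and $d(v,v')\le2a(\kappa)$.

If $v'\in$ `Slow`, then $v'$ receives an offer with tag $(\kappa,r,x)$. Otherwise, since $v\in$ `Slow`, Line 10 calls `Serve`$(v',\kappa)$. This call gives $v'$ an offer with tag $(\kappa,\rho_\kappa(v'),v')$, where $\rho_\kappa(v')<r$. In both cases $v'$ has an offer ranked better than the one it accepted, a contradiction. □

**Proof of Theorem 4:** Part 1 follows from Lemmas 2 and 3.

For part 2, let $\kappa=\Lambda(W[y,4t])$. We have $2R+4a(\kappa)\le t$, and hence $R+2a(\kappa)\le t/2$. Theorem 2 thus applies to $y$ and $\kappa$, and gives $\rho_\kappa(y)\le t$. The test in Line 4 succeeds at radius $t$ if it has not succeeded earlier.

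For part 3, let $P$ be the least power of two with $P\ge2R+4a$. Then $a\le P/4$, $R+2a\le P/2$, and $P<4R+8a$. In particular, $A$ is $R$-local at all users of $W[v,3P]$. Theorem 2 yields the following statement about $W$.

> $(*)$ If $x\in W[v,5P/2]$ and $\kappa\in\mathcal L$ satisfies $\Lambda(W[x,P])\le\kappa\le\Lambda(W)$, then $\rho_\kappa(x)\le P$.

Let $W'$ be a valid workload with $W'[v,6P]=W[v,6P]$ and $\Lambda(W')\le\Lambda(W)$. The conclusion of $(*)$ depends only on the users within $3P$ of $x$, so it also holds when $\rho_\kappa$ is evaluated in $W'$.

Consider a user $y$ within $2P$ of $v$. Its ball of radius $4P$ is the same in both workloads. Applying $(*)$ with $\kappa=\Lambda(W[y,4P])$ shows that its search radius is at most $P$ in both. By Lemma 2, `Start`$(y)$ makes the same offers in $W$ and in $W'$. Taking $y=v$ proves the bound on the search radius.

It remains to show that, in $W'$, every offer to $v$ originates from a search centered within $2P$ of $v$. Consider a chain $x_0,\dots,x_m$ of class $\kappa$ whose last call makes an offer to $v$. Let $t$ be the search radius of $x_0$. Since $d(x_m,v)\le r_m$, (2) gives
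$$d(x_i,v)<2r_i\qquad\text{for all }i.\tag{3}$$
If $t\le P$, then $d(x_0,v)<2P$, as required.

Suppose instead that $t\ge2P$. By (3),
$$W'[x_0,4t]\supseteq W'[v,2t]\supseteq W[v,4P].$$
For every $x\in W[v,5P/2]$, it follows that
$$\Lambda(W[x,P])\le\Lambda(W'[x_0,4t])=\kappa\le\Lambda(W')\le\Lambda(W).$$
By $(*)$, all these users have $\rho_\kappa(x)\le P$ in $W'$.

We show by backward induction that $r_i\le P$ for all $i$. User $v$ is in `Slow` in the last call, so $r_m\le\rho_\kappa(v)\le P$. Assume that $r_{i+1}\le P$. By (3), $x_{i+1}$ is within $2P$ of $v$. By Line 10, it is within $2a(\kappa)\le P/2$ of a user $z$ that is in `Slow` in call $i$. Then $z\in W[v,5P/2]$, and so $r_i\le\rho_\kappa(z)\le P$.

Hence $r_0\le P$ and $d(x_0,v)<2P$. We have already shown that such a user has search radius at most $P$, which contradicts $t\ge2P$.

The same argument applies to $W'=W$. Therefore $v$ receives exactly the same offers in both workloads, and accepts the same server. Thus `Crown` is $6P$-local at $v$, and $6P<24R+48a$. □
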